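# Learning Data Manifolds with a Cutting Plane Method That Is Stable in Every Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often a learner must search $P$ data manifolds to find a maximum margin classifier. Cutting plane methods use about $\Lambda^2$ iterations, where $\Lambda$ is an inverse margin adjusted for the tolerance, and each iteration may search every manifold. We give a deterministic method that needs only $\tilde O(\Lambda)$ sweeps through the manifolds and $\tilde O(P\Lambda+\Lambda^2)$ searches, with a hard or a soft margin. Both bounds are optimal for deterministic algorithms up to logarithmic factors.

The improvement comes from a geometric theorem. When $J$ nested convex sets in the unit ball of a Hilbert space arrive one at a time, one can pick a point in each so that the total movement along *every* direction is $O(\log^{3/2}J)$, even though the length of the path can be forced to be $\sqrt J$. The theorem also determines the deterministic subgradient complexity of minimizing an average of $P$ Lipschitz convex functions. It is $\tilde\Theta(P/\epsilon+1/\epsilon^2)$, compared with the classical upper bound $O(P/\epsilon^2)$.

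## 1 Introduction

An object seen under continuous transformations traces out a manifold in feature space. An invariant classifier must therefore satisfy infinitely many constraints for each object. Chung, Cohen, Sompolinsky and Lee [1] handle these constraints with a cutting plane algorithm, $M_{CP}$. It trains a support vector machine (SVM) on a finite set, searches the manifolds for a violating point, adds that point, and repeats.

Suppose there are $P$ manifolds in a ball of radius $L$, and let $\delta$ be the tolerance. Define

$$\Lambda=\frac{L}{\kappa^*\sqrt\delta}\quad\text{(hard margin }\kappa^*\text{)},\qquad \Lambda=L\sqrt{\frac{PC}{\delta}}\quad\text{(slack coefficient }C\text{)}.$$

The leading term in the iteration bounds of [1] is $\Lambda^2/\delta$, and related methods attain $O(\Lambda^2)$ [2, 3, 4]. Finding a single violation may require searching all the manifolds, so these methods make $O(P\Lambda^2)$ searches. To our knowledge, no better deterministic bound was known for general manifolds. The analogous bound for an average of $P$ nonsmooth convex functions is $O(P/\epsilon^2)$, attained by the full and incremental subgradient methods [5].

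We show that the deterministic complexity of both manifold problems is $\tilde\Theta(P\Lambda+\Lambda^2)$, where tildes hide logarithmic factors. Our algorithm, the stable cutting plane method (SCP), changes how the next weight vector is chosen. The SVM solution can oscillate as constraints arrive, so a manifold that has just been checked soon needs checking again. Our main result, Theorem 3, gives a choice that satisfies all constraints found so far while its score on every point, seen or unseen, changes little in total. For a hard margin, the resulting number of sweeps does not depend on the number of manifolds, their dimensions, or the order of the visits.

Other ways to accelerate training need additional resources. Smoothing [6] minimizes an average with $O(P/\epsilon)$ calls to a *proximal* oracle, and Woodworth and Srebro [7] proved that deterministic algorithms cannot do better. Simulating proximal steps with subgradients preserves the number of sweeps but brings the total back to $O(P/\epsilon^2)$ [8]. Accelerated methods for $n$ labeled points [9, 10] have bounds that grow with $\log n$, which for a densely sampled manifold grows with its dimension. Random access to the manifolds allows fewer searches than any deterministic method: $\tilde O(\Lambda^2)$ with slacks [11], and $\tilde O(P\epsilon^{-2/3}+\epsilon^{-2})$ for a maximum of $P$ functions [12, 13].

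Choosing points from shrinking convex sets is the nested case of convex body chasing [14]. Bubeck, Klartag, Lee, Li and Sellke [15] bounded the length of the path using the Steiner point and a mean width potential; see also [16]. Martínez-Rubio and Guzmán [17] used regularized versions of that point to bound movement in a prescribed norm and to obtain optimization algorithms. We borrow the averaging of perturbed minimizers from these works, and Lemma 1 is a variant of [15, Lemma 3.2]. The new ingredient is to learn the covariance of the perturbation from past movements, which controls all directions at once. The covariance update is related to matrix multiplicative weights [18].

Section 2 proves the geometric theorem. Sections 3 and 4 apply it to hard and soft margins. Section 5 proves matching lower bounds, and Section 6 discusses kernels and open questions.

## 2 Stable Selection from Nested Convex Sets

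### 2.1 The Selection Problem

Let $K_0\supseteq K_1\supseteq\dots\supseteq K_J$ be nonempty closed convex subsets of the unit ball of a real Hilbert space. After seeing $K_j$ we must choose $w_j\in K_j$. The sets may depend on our earlier choices, and the sequence may stop before the known horizon $J$. Write $\Delta_j=w_j-w_{j-1}$. We want $\sum_j|\langle x,\Delta_j\rangle|$ to be small for every unit vector $x$.

The minimum norm point used by $M_{CP}$ fails even in the plane. For large $J$, put

$$\alpha=J^{-1/2},\qquad u_j=(\cos2\alpha)^{-j}\,(\cos\alpha,(-1)^j\sin\alpha),$$

and let cut $j$ be $\langle u,u_j\rangle\ge\|u_j\|^2$. Each $u_j$ satisfies the earlier cuts, so it is the minimum norm point at step $j$. The norms stay bounded, but the second coordinate travels a distance $\Omega(\sqrt J)$.

### 2.2 Selection Algorithm

Let $\Pi_j$ be the projection onto $K_j$, and define

$$\psi_j(v)=\max_{u\in K_j}\left\{\langle v,u\rangle-\tfrac12\|u\|^2\right\}.$$

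This function is convex and $\psi_j\le\psi_{j-1}$. Its gradient is $\Pi_j$, which is 1-Lipschitz and has norm at most one.

The algorithm constructs vectors $y_0,y_1,\dots$. With independent standard normal variables $z_i$, set

$$\zeta_j=\sum_{i<j}z_iy_i,\qquad B_j=\sum_{i<j}y_iy_i^{\top},\qquad A_j=B_j+\frac1JI.$$

Expectations are over the $z_i$ only.

> **Algorithm 1: stable selection.**
> Input: a horizon $J\ge3$. Set $\ell=\ln J$, $\eta=1/(1280\ell)$, $y_0=0$ and $w_0=\Pi_0(0)$. For $j=1,\dots,J$:
>
> 1. Receive $K_j$. Choose $w_j\in K_j$ within distance $1/J$ of $\mathbb E\,\Pi_j(\zeta_j)$.
> 2. Let $\beta_j=\mathbb E[\psi_{j-1}(\zeta_{j-1})-\psi_j(\zeta_{j-1})]$. Choose $\mu_j$ with $1/J\le\mu_j-\beta_j-\frac12\|y_{j-1}\|^2\le2/J$.
> 3. Set $y_j=\sqrt{\eta/\mu_j}\;A_j^{1/2}\Delta_j$.

Using exact expectations makes the rule deterministic. The permitted errors leave room for numerical integration.

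### 2.3 Stability of the Selection

We first bound the average gradient of a small nonnegative function.

**Lemma 1.** *Let $h=\phi_1-\phi_2\ge0$, where each $\phi_i$ is convex with a 1-Lipschitz gradient of norm at most one. Let $\zeta=\sum_i z_iy_i$ have covariance $B$ with $\operatorname{tr}B\le1$. If $\mathbb Eh(\zeta)\le\mu$ and $\mu\ge1/J$, then $v=\mathbb E\nabla h(\zeta)$ satisfies*

$$\|v\|^2\le2\mu,\qquad\|B^{1/2}v\|\le5\sqrt\ell\,\mu.$$

*Proof.* Smoothness of $\phi_1$ and convexity of $\phi_2$ give

$$0\le h(u-\nabla h(u))\le h(u)-\tfrac12\|\nabla h(u)\|^2.$$

The first claim follows by Jensen's inequality.

Gaussian integration by parts gives $\langle y_i,v\rangle=\mathbb E[z_ih(\zeta)]$. Since $\|B^{1/2}v\|^2=\sum_i\langle y_i,v\rangle^2$, there is a standard normal linear combination $Z$ of the $z_i$ with $\|B^{1/2}v\|=\mathbb E[Zh(\zeta)]$.

The function $h$ is 2-Lipschitz, so $\operatorname{Var}h(\zeta)\le\mathbb E(h(\zeta)-h(0))^2\le4$. Hence $(\mathbb Eh(\zeta)^2)^{1/2}\le\mu+2$. For $\tau=2\sqrt\ell$ we have $\mathbb E(Z-\tau)_+^2\le e^{-\tau^2/2}=J^{-2}$. By $h\ge0$ and Cauchy–Schwarz,

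$$\mathbb E[Zh]\le\tau\mu+\mathbb E[(Z-\tau)_+h]\le2\sqrt\ell\,\mu+\frac{\mu+2}{J}\le5\sqrt\ell\,\mu.\qquad\square$$

Movement increases the noise, and added noise causes further movement. The next lemma shows that this feedback stays bounded.

**Lemma 2.** *For every $1\le j\le J$,*

$$\sum_{i\le j}\mu_i\le4,\qquad\|\Delta_j\|^2\le16\mu_j,\qquad\langle y_j,A_j^{-1}y_j\rangle\le1,\qquad\|y_j\|^2\le\frac{\mu_j}4.$$

*In particular, $\operatorname{tr}B_{j+1}\le1$ and $A_{j+1}\preceq2A_j$.*

*Proof.* We use induction on $j$. We may assume $\operatorname{tr}B_j\le1$ and $A_j\preceq2A_{j-1}$, since both hold for $j=1$. Define

$$a_j(v)=\mathbb E\,\psi_j(v+z_{j-1}y_{j-1})-\psi_j(v),\qquad b_j(v)=\psi_{j-1}(v)-\psi_j(v).$$

Convexity and smoothness give $0\le a_j\le\frac12\|y_{j-1}\|^2$, and nesting gives $b_j\ge0$.

The potential $\Psi_j=\mathbb E\psi_j(\zeta_j)$ satisfies

$$\Psi_j-\Psi_{j-1}=\mathbb Ea_j(\zeta_{j-1})-\beta_j.$$

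We have $\Psi_0\le0$, and inserting any fixed $u\in K_j$ into the definition of $\psi_j$ gives $\Psi_j\ge-\frac12$. Summing yields $\sum_{i\le j}\beta_i\le\frac12+\frac12\operatorname{tr}B_j$. Therefore

$$\sum_{i\le j}\mu_i\le\tfrac12+\operatorname{tr}B_j+2\le4.$$

Next,

$$\mathbb E\Pi_j(\zeta_j)-\mathbb E\Pi_{j-1}(\zeta_{j-1})=\mathbb E\nabla a_j(\zeta_{j-1})-\mathbb E\nabla b_j(\zeta_{j-1}).$$

The left side is within $2/J$ of $\Delta_j$. Lemma 1 applies to both terms on the right with $\mu=\mu_j$. Using $\mu_j\ge1/J$ and $J\ge3$, we obtain

$$\|\Delta_j\|\le2\sqrt{2\mu_j}+\frac2J\le4\sqrt{\mu_j},\qquad\|B_{j-1}^{1/2}\Delta_j\|\le10\sqrt\ell\,\mu_j+\frac2J\le12\sqrt\ell\,\mu_j.$$

It follows that $\langle\Delta_j,A_{j-1}\Delta_j\rangle\le144\ell\mu_j^2+16\mu_j/J\le160\ell\mu_j^2$. Finally,

$$\langle y_j,A_j^{-1}y_j\rangle=\frac{\eta\|\Delta_j\|^2}{\mu_j}\le1,\qquad\|y_j\|^2=\frac{\eta}{\mu_j}\langle\Delta_j,A_j\Delta_j\rangle\le320\eta\ell\mu_j=\frac{\mu_j}4.\qquad\square$$

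For a set $I$ of steps, write $\mu(I)=\sum_{j\in I}\mu_j$. Let $\Gamma=\Gamma(J)=108(\ln J)^{3/2}$.

**Theorem 3.** *Algorithm 1 satisfies $\sum_j\|\Delta_j\|^2\le64$. For every vector $x$ and every set $I$ of steps,*

$$\sum_{j\in I}|\langle x,\Delta_j\rangle|\le\Gamma\|x\|\sqrt{\mu(I)}\le2\Gamma\|x\|.\tag{1}$$

*Proof.* The first claim follows from Lemma 2. For the second, take $\|x\|=1$ and $s>0$. The Sherman–Morrison formula gives

$$\left\langle x,\left[(A_j+s)^{-1}-(A_{j+1}+s)^{-1}\right]x\right\rangle=\frac{\langle x,(A_j+s)^{-1}y_j\rangle^2}{1+\langle y_j,(A_j+s)^{-1}y_j\rangle}.$$

By Lemma 2, the denominator is at most two and every $A_j$ has spectrum in $[1/J,2]$. Summing over $j$ gives

$$\sum_j\langle x,(A_j+s)^{-1}y_j\rangle^2\le2\left(\frac1{s+1/J}-\frac1{s+2}\right)\le\frac4{(s+1/J)(s+2)}.$$

Now use the identity

$$\sqrt{\eta/\mu_j}\;\Delta_j=A_j^{-1/2}y_j=\frac1\pi\int_0^\infty(A_j+s)^{-1}y_j\,\frac{ds}{\sqrt s}.$$

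By Minkowski's integral inequality,

$$\Big(\eta\sum_j\frac{\langle x,\Delta_j\rangle^2}{\mu_j}\Big)^{1/2}\le\frac1\pi\int_0^\infty\frac{2\,ds}{\sqrt{s(s+1/J)(s+2)}}\le\frac{2\sqrt2+\sqrt2\,\ell+4}{\pi}\le3\ell,$$

where we split the integral at $1/J$ and $1$. Thus $\sum_j\langle x,\Delta_j\rangle^2/\mu_j\le9\ell^2/\eta\le\Gamma^2$. Cauchy–Schwar z and $\mu(I)\le4$ give (1). $\square$

For sets in a ball of radius $r$, translating and rescaling multiplies the bounds in (1) by $r$ and replaces $64$ by $64r^2$. Both $x$ and $I$ may be chosen after the path is known. In particular, one path is nearly optimal for all Euclidean measures of movement simultaneously.

**Corollary 4.** *For every finite rank operator $Q$, Algorithm 1 satisfies $\sum_j\|Q\Delta_j\|\le3\Gamma\|Q\|_F$. If $Q$ has rank at most $J$, any rule, even one that knows $Q$, can be forced to have $\sum_j\|Q\Delta_j\|\ge\|Q\|_F$.*

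*Proof.* For a standard Gaussian $z$ in the range of $Q$, we have $\|Q\Delta_j\|=\sqrt{\pi/2}\,\mathbb E|\langle Q^\top z,\Delta_j\rangle|$. Apply (1) and $\mathbb E\|Q^\top z\|\le\|Q\|_F$.

For the lower bound, follow [14]. Let $\sigma_j>0$ and $e_j$ be the singular values and right singular vectors. At step $j$ impose $\langle e_j,u\rangle=\pm\sigma_j/\|Q\|_F$, with the sign opposite to that of $\langle e_j,w_{j-1}\rangle$. These constraints have a solution in the unit ball, and step $j$ costs at least $\sigma_j^2/\|Q\|_F$. $\square$

## 3 Stable Cutting Plane Algorithm with Hard Margin

### 3.1 Hard Margin QSIP

Let $M_1,\dots,M_P$ be nonempty compact sets of vectors of norm at most $L$. We absorb the labels by multiplying each point by its label. The quadratic semi-infinite program (QSIP) is

$$\min_w\ \tfrac12\|w\|^2\quad\text{subject to}\quad\langle w,x\rangle\ge1\ \text{ for all }p\text{ and all }x\in M_p.$$

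We assume it is feasible, with a solution of norm $1/\kappa^*$.

As in [1], a *search* of $M_p$ takes a vector $w$ and a tolerance $\epsilon$. It returns some constraint from $M_p$ violated by more than $\epsilon$, or reports that there is none. A *visit* is a block of consecutive searches of one manifold. A *sweep* visits every manifold once. We count searches and sweeps, and return to the remaining computation in Section 6.

### 3.2 $\mathrm{SCP}^{simple}$ Algorithm

Both versions of SCP use the following subroutine.

> **Algorithm 2: a run.**
> Input: a closed convex set $K_0$ in a known ball, a tolerance $\epsilon$, a horizon $J$, and a number $k$ of sweeps.
>
> 1. Start Algorithm 1 on $K_0$ and perform $k$ sweeps.
> 2. During each visit, search at the current point. If a constraint is returned, intersect the current set with it, take one step of Algorithm 1, and search again. Otherwise end the visit.
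> 3. If the current set is ever empty, return "empty". Otherwise return the average of the $k$ points held at the ends of the sweeps.

The outer loop adjusts the norm bound and the tolerance. It does not need to know $\kappa^*$.

> **Algorithm 3: $\mathrm{SCP}^{simple}$.**
> Input: $\delta\in(0,1)$. Let $T$ contain one manifold point, and set $\gamma=1/2$.
>
> 1. Let $w_T$ be the SVM solution on $T$. Set $\rho=\|w_T\|$ and $R=L\rho\sqrt{12/\gamma}$.
> 2. Let $K_0=\{u:\|u\|\le(1+\gamma)\rho,\ \langle u,x\rangle\ge1\text{ for all }x\in T\}$.
> 3. Perform a run in the ball of center $w_T$ and radius $\rho\sqrt{3\gamma}$, with $\epsilon=\gamma/2$, $J=\lfloor64R^2\rfloor+1$ and $k=\lceil2\Gamma R\rceil$. Add all points found to $T$.
> 4. If the run returns a vector, output it when $2\gamma\le\delta$, and halve $\gamma$ otherwise. Unless there was an output, go to 1.

### 3.3 Convergence of $\mathrm{SCP}^{simple}$

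We analyze a run for general constraints $\langle w,x\rangle\ge b$ with $\|x\|\le L$.

**Lemma 5.** *Suppose $K_0$ lies in a ball of radius $r$ and $R=Lr/\epsilon\ge1$. Take $J=\lfloor64R^2\rfloor+1$ and $k=\lceil2\Gamma R\rceil$. The run makes fewer than $J$ selection steps. If it returns $\bar w$, then $\bar w\in K_0$ and $\bar w$ violates no constraint by more than $2\epsilon$.*

*Proof.* Every step repairs a violation larger than $\epsilon$, so $\|\Delta_j\|>\epsilon/L$. Completing $J$ steps would contradict $\sum_j\|\Delta_j\|^2\le64r^2$.

Fix any constraint $(x,b)$, whether or not it was ever returned. Let $w^t$ be the point at the end of sweep $t$. At some moment in that sweep, the constraint held to within $\epsilon$. Hence

$$b-\langle w^t,x\rangle\le\epsilon+\sum_{j\text{ in sweep }t}|\langle x,\Delta_j\rangle|.$$

Averaging over $t$ and using (1) gives $b-\langle\bar w,x\rangle\le\epsilon+2\Gamma Lr/k\le2\epsilon$. Convexity gives $\bar w\in K_0$. $\square$

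**Theorem 6.** *Let $\Lambda=L/(\kappa^*\sqrt\delta)$. $\mathrm{SCP}^{simple}$ outputs a classifier with margin at least $(1-\delta)\kappa^*$ on every point of every manifold. It uses $O(\Lambda\log^{3/2}(2\Lambda))$ sweeps and $O(\Lambda^2)$ examples. The number of searches is*

$$O\big(P\Lambda\log^{3/2}(2\Lambda)+\Lambda^2\big).$$

*Proof.* Throughout, $1/L\le\rho\le1/\kappa^*$ and $\rho$ never decreases. For $u\in K_0$, optimality of $w_T$ gives $\langle u-w_T,w_T\rangle\ge0$. Thus

$$\|u-w_T\|^2\le\|u\|^2-\rho^2\le3\gamma\rho^2,$$

and Lemma 5 applies with the value of $R$ in step 1.

An empty run multiplies $\rho$ by more than $1+\gamma$. Any other run returns a vector with margin at least

$$\frac{1-\gamma}{(1+\gamma)\rho}\ge(1-2\gamma)\kappa^*.$$

This proves the guarantee at termination. Since no margin exceeds $\kappa^*$, it also shows that $1/\kappa^*\le\rho(1+\gamma)/(1-\gamma)$.

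While $\gamma=1/2$, the values of $\rho$ grow geometrically. For each later $\gamma$, the successful run at $2\gamma$ gives $1/\kappa^*\le(1+8\gamma)\rho$, so there are at most eight empty runs. The final $\gamma$ exceeds $\delta/4$. Summing geometric series over all runs gives $\sum R=O(\Lambda)$ and $\sum R^2=O(\Lambda^2)$. Each run uses at most $k$ sweeps, $J$ examples and $Pk+J$ searches. $\square$

The proof only requires that each constraint be checked at some time in each sweep. A manifold can therefore be scanned point by point, in an order that changes between sweeps. The same argument applies to general convex feasibility.

**Corollary 7.** *Suppose finitely many closed convex sets have a common point in a known ball of radius $r\ge\epsilon$. Using projections onto the sets, one can find a point within distance $2\epsilon$ of all of them in $O((r/\epsilon)\log^{3/2}(2r/\epsilon))$ sweeps, regardless of their number.*

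*Proof.* Describe each set by all halfspaces containing it, with unit normals. For a point outside the set, the largest violation equals its distance to the set, and projection finds that constraint. Apply Lemma 5 with $K_0$ equal to the ball. The common point prevents an empty run. $\square$

## 4 SCP with Slack Variables

### 4.1 QSIP with Manifold Slacks

The soft margin problem of [1] has one slack per manifold. Eliminating the slacks gives

$$F(w)=\tfrac12\|w\|^2+C\sum_pf_p(w),\qquad f_p(w)=\max\Big\{0,\ \max_{x\in M_p}(1-\langle w,x\rangle)\Big\}.$$

This is minimized over a known nonempty closed convex set $W$, which can encode the constraints on manifold centers used in [1]. The target accuracy is $PC\delta$.

In this section a search returns a worst point of $M_p$, as in [2, 3]. It therefore supplies the value and a subgradient of $f_p$. We treat the more general objective

$$G(w)=h(w)+\frac1P\sum_pf_p(w),$$

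where $h$ is known, convex and continuous, and the $f_p$ are arbitrary convex $L$-Lipschitz functions. Let $G^*$ be its minimum over $W$. The SVM corresponds to $G=F/(PC)$ and $h=\frac\lambda2\|w\|^2$, with $\lambda=1/(PC)$.

### 4.2 $\mathrm{SCP}^{slack}$ Algorithm

We select weights and slacks together, using the Hilbert norm

$$\|(w,\xi)\|^2=\|w\|^2+\frac1{PL^2}\sum_p\xi_p^2.$$

Every sweep visits $1,\dots,P$ in that order. If a search finds $f_p(w)>\xi_p+\epsilon$, its subgradient $g$ gives the following constraint on future points $(w',\xi')$:

$$\xi'_p\ge f_p(w)+\langle g,w'-w\rangle.\tag{2}$$

> **Algorithm 4: $\mathrm{SCP}^{slack}$.**
> Input: $\delta>0$, a point $c\in W$, and a bound $D\ge G(c)-G^*$. While $D>\delta$:
>
> 1. Evaluate all $f_p(c)$. Take a bound $r$ on the distance from $c$ to a minimizer. Set $\epsilon=D/8$ and $R=Lr/\epsilon$.
> 2. Let $K_0$ consist of the pairs $(w,\xi)$ with $w\in W$, $\|w-c\|\le r$, $|\xi_p-f_p(c)|\le Lr$ for all $p$, and $h(w)+\frac1P\sum_p\xi_p\le G(c)-D/2$.
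> 3. Let $J\ge3$ be the least integer with $J>512R^2+6\Gamma(J)PR$. Set $k=\lceil3\Gamma R(1+\lceil\log_2P\rceil)\rceil$.
> 4. Perform a run in the ball of center $(c,(f_p(c))_p)$ and radius $\sqrt2\,r$. If it returns $(\bar w,\bar\xi)$, set $c=\bar w$.
> 5. Replace $D$ by $3D/4$.
>
> Output $c$.

### 4.3 Convergence of $\mathrm{SCP}^{slack}$

Fix a run. Let $I_p$ be the set of steps made during visits to $p$, and put $V=\sqrt2\,\Gamma Lr$. The functional $\sum_{p\in S}\xi_p$ has norm $L\sqrt{P|S|}$. Thus Theorem 3 gives, for all $\|g\|\le L$ and all sets $S$ and $I$,

$$\sum_j|\langle g,\Delta_jw\rangle|\le2V,\qquad\sum_{j\in I}\Big|\sum_{p\in S}\Delta_j\xi_p\Big|\le V\sqrt{P|S|\,\mu(I)}.\tag{3}$$

**Lemma 8.** *A run makes at most $512R^2+6\Gamma PR$ selection steps, so it never reaches its horizon.*

*Proof.* Consider the steps made up to the horizon. By (2), a step $j\in I_p$ satisfies $\Delta_j\xi_p-\langle g,\Delta_jw\rangle>\epsilon$. Hence either $\|\Delta_jw\|>\epsilon/(2L)$ or $\Delta_j\xi_p>\epsilon/2$.

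Since $\sum_j\|\Delta_jw\|^2\le128r^2$, the first case occurs at most $512R^2$ times. For the second, the sets $I_p$ are disjoint, so (3) gives

$$\sum_p\sum_{j\in I_p}|\Delta_j\xi_p|\le V\sqrt P\sum_p\sqrt{\mu(I_p)}\le2PV.$$

The second case therefore occurs at most $4PV/\epsilon\le6\Gamma PR$ times. $\square$

Each slack is verified at a different moment of the sweep. We control the resulting error with a dyadic decomposition, as in the Rademacher–Menshov inequality.

**Lemma 9.** *If a run is empty, then $G^*>G(c)-D/2$. Otherwise $G(\bar w)\le G(c)-D/4$.*

*Proof.* Let $w^*$ be a minimizer within distance $r$ of $c$. If $G^*\le G(c)-D/2$, then $(w^*,(f_p(w^*))_p)$ belongs to $K_0$ and satisfies every cut. This proves the first claim.

For the second, let $(w^{t,p},\xi^{t,p})$ be the point at the end of the visit to $p$ in sweep $t$. Let $(w^t,\xi^t)$ be the point at the end of that sweep. Choose $g_p\in\partial f_p(\bar w)$. Then

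$$f_p(\bar w)\le f_p(w^{t,p})+\langle g_p,\bar w-w^{t,p}\rangle\le\epsilon+\xi_p^{t,p}+\langle g_p,\bar w-w^{t,p}\rangle.$$

Average over $t$. By (3),

$$\sum_t\langle g_p,\bar w-w^{t,p}\rangle=\sum_t\langle g_p,w^t-w^{t,p}\rangle\le2V.$$

Therefore

$$f_p(\bar w)\le\epsilon+\bar\xi_p+\frac{2V}k+\frac1k\sum_t(\xi_p^{t,p}-\xi_p^t).\tag{4}$$

Because the order of the visits is fixed,

$$\sum_p\sum_t(\xi_p^{t,p}-\xi_p^t)=-\sum_{p<q}\ \sum_{j\in I_q}\Delta_j\xi_p.$$

Split $\{1,\dots,P\}$ recursively into left and right halves. This partitions the pairs $p<q$ into products $S\times S'$ of sibling intervals, on at most $\lceil\log_2P\rceil$ levels. The intervals on one level are disjoint. By (3) and Cauchy–Schwarz, each level contributes at most

$$V\sqrt P\sum_{(S,S')}\Big(|S|\sum_{q\in S'}\mu(I_q)\Big)^{1/2}\le2PV.$$

Now average (4) over $p$ and use $(\bar w,\bar\xi)\in K_0$:

$$G(\bar w)\le G(c)-\frac D2+\epsilon+\frac{2V(1+\lceil\log_2P\rceil)}k\le G(c)-\frac D2+2\epsilon.$$

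Since $\epsilon=D/8$, this is the claim. $\square$

In either case, the algorithm preserves the invariant $G(c)-G^*\le D$.

**Theorem 10.** *Let $\Lambda=\max\{1,L\sqrt{PC/\delta}\}$. $\mathrm{SCP}^{slack}$ finds $w\in W$ with $F(w)\le\min_WF+PC\delta$ in $O(\Lambda\log^{5/2}(2P\Lambda))$ sweeps. The number of searches is*

$$O\big(P\Lambda\log^{5/2}(2P\Lambda)+\Lambda^2\big).$$

*Proof.* Start at the minimum norm point $c$ of $W$. For $u\in W$,

$$G(u)\ge G(c)+\tfrac\lambda2\|u-c\|^2-L\|u-c\|\ge G(c)-\frac{L^2}{2\lambda},$$

so we may begin with $D=L^2/(2\lambda)$. Strong convexity and the invariant justify $r=\sqrt{2D/\lambda}$ in every run. Then $R=8L\sqrt{2/(\lambda D)}$ grows geometrically from $16$ to $O(\Lambda)$.

A run has $\ln J=O(\log(2PR))$ and, including step 1, costs at most $k+1$ sweeps and $P(k+1)+J$ searches. Summing over the runs proves the bounds. $\square$

**Corollary 11.** *Let $W$ be a known closed convex set of diameter $r$, and let $\Lambda=Lr/\delta\ge1$. The average of $P$ convex $L$-Lipschitz functions can be minimized over $W$ to accuracy $\delta$, deterministically, with $O(P\Lambda\log^{5/2}(2P\Lambda)+\Lambda^2)$ evaluations of a single function and its subgradient.*

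*Proof.* Take $h=0$, any $c\in W$ and $D=Lr$, and keep $r$ fixed. Then $R=8Lr/D$ grows geometrically to $O(\Lambda)$. Sum as before. $\square$

## 5 Lower Bounds

We allow the stronger search that returns a minimizer of $\langle w,\cdot\rangle$ over $M_p$. We take $L=1$ and a dimension sufficiently large relative to the algorithm's bound on its number of searches. The constructions adapt those of Arjevani and Shamir [19], Woodworth and Srebro [7], and Nemirovski and Yudin [20].

**Lemma 12.** *Let $P\ge2$, $0<\kappa\le1/2$, $0<\delta<1/4$ and $\Lambda=1/(\kappa\sqrt\delta)\ge16$. Suppose a deterministic algorithm always makes fewer than $\lfloor\Lambda/16\rfloor\lfloor P/2\rfloor$ visits, or always makes fewer than $\lfloor\Lambda^2/16\rfloor$ searches. Then there are convex manifolds in the unit ball, with $\kappa/\sqrt{1+\delta}\le\kappa^*\le\kappa$, and valid search answers for which its output $w$ satisfies*

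$$\frac1P\sum_p\min_{x\in M_p}\langle w,x\rangle\le(1-2\delta)\kappa\|w\|.\tag{5}$$

*Proof.* We construct orthonormal vectors $v_0,\dots,v_m$, with $v_0$ fixed in advance. Every manifold will contain $\kappa v_0$, so $\kappa^*\le\kappa$.

**Few visits.** Let $m=\lfloor\Lambda/16\rfloor$ and $\alpha=\sqrt{\delta/m}$. Put $g_1=v_1-\alpha v_0$ and $g_t=v_t-v_{t-1}$ for $2\le t\le m$. For index sets $E_p$ chosen below, define

$$M_p=\Big\{\kappa v_0+\frac1{4\sqrt m}\sum_{t\in E_p}s_tg_t:\ 0\le s_t\le1\Big\}.$$

These points have norm at most $\kappa+\sqrt{m+1}/(4\sqrt m)\le1$. The vector $v_0+\alpha\sum_{t\ge1}v_t$ has squared norm $1+\delta$ and inner product $\kappa$ with each of them. This gives the lower bound on $\kappa^*$.

Divide the execution into stages. A stage ends just before it would search more than $\lfloor P/2\rfloor$ distinct manifolds. During stage $t$, answer with a minimizer that uses only $g_1,\dots,g_{t-1}$. When the stage ends, choose $v_t$ orthogonal to all vectors queried so far, and put $t$ in $E_p$ exactly when $M_p$ was not searched in that stage.

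Each completed stage takes at least $\lfloor P/2\rfloor$ visits, so the algorithm stops before completing stage $m$. Finish the remaining stages without further searches, choosing the remaining $v_t$ orthogonal to the output as well. All answers are valid: a manifold searched in stage $t$ omits $g_t$, and the query is orthogonal to every $g_s$ with $s>t$.

Let $a=\langle w,v_0\rangle$. If $a\le0$, the point $\kappa v_0$ proves (5). Otherwise note that $\sum_t\langle w,g_t\rangle=-\alpha a$ and that each $t$ belongs to at least half of the $E_p$. The left side of (5) is then at most

$$\kappa a+\frac1{8\sqrt m}\sum_t\min\{0,\langle w,g_t\rangle\}\le\Big(\kappa-\frac{\sqrt\delta}{8m}\Big)a\le(1-2\delta)\kappa\|w\|.$$

**Few searches.** Let $m=\lfloor\Lambda^2/16\rfloor$. Every manifold is the convex hull of

$$x_0=\kappa v_0,\qquad x_t=(1-2\delta)\kappa v_0+\tfrac12v_t\quad(1\le t\le m).$$

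The vector $v_0+4\delta\kappa\sum_{t\ge1}v_t$ has squared norm at most $1+\delta$ and inner product $\kappa$ with all these points.

At search $t$, choose $v_t$ orthogonal to all queries, including the current one, and return a minimizer among $x_0,\dots,x_t$. Later points tie with $x_t$, so the answer is valid. Choose the remaining vectors orthogonal to all queries and to the output. Then $x_m$ proves (5). $\square$

**Theorem 13.** *In the parameter range of Lemma 12, every deterministic algorithm needs $\Omega(\Lambda)$ sweeps and $\Omega(P\Lambda+\Lambda^2)$ searches in the worst case, both for the hard margin problem and for the slack problem with $PC=\kappa^{-2}$.*

*For $P\ge2$ and sufficiently small $\epsilon$, minimizing an average of $P$ convex 1-Lipschitz functions over the unit ball to accuracy $\epsilon$ deterministically needs $\Omega(P/\epsilon+1/\epsilon^2)$ evaluations.*

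*Proof.* A sweep contains $P$ visits, and each visit contains a search. It therefore suffices to show that (5) implies failure in each problem.

For a hard margin, (5) bounds the output's margin by $(1-2\delta)\kappa$, which is less than $(1-\delta)\kappa^*$.

For the slack problem, the hard margin solution gives $G^*\le(1+\delta)/2$. Writing $s=\kappa\|w\|$, inequality (5) gives

$$G(w)\ge\tfrac12s^2+1-(1-2\delta)s\ge\tfrac12+2\delta-2\delta^2>G^*+\delta.$$

For the last claim, take $f_p(w)=-\min_{x\in M_p}\langle w,x\rangle$, $\delta=1/5$ and $\kappa=4\epsilon$. The error is at least $\kappa(\sqrt{5/6}-3/5)>\epsilon$. $\square$

## 6 Discussion

A cutting plane learner can remain consistent with all of its examples while its score on every point varies by only a polylogarithmic multiple of the possible range. This stability reduces the number of sweeps quadratically. It also determines, up to logarithmic factors, the deterministic complexity of both manifold problems and of nonsmooth convex averages.

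The analysis holds in any Hilbert space, which covers the infinite-dimensional kernels left for future work in [1]. In the SVM problems, all weight vectors lie in the span of the stored examples and centers, so the computations require only kernel evaluations.

The deterministic bounds count searches and treat the Gaussian integrals as exact. Those integrals can instead be estimated with $\operatorname{poly}(J/\nu)$ projections and overall failure probability $\nu$. This follows from Chebyshev's inequality, because $\Pi_j$ is bounded, the integrand of $\beta_j$ has variance at most four, and an average of projections lies in $K_j$. With fresh samples at each step, the guarantees hold even if the search procedure sees all earlier samples. The computation is polynomial but heavy, and we make no claim of practical speed.

Two questions remain. One is whether the selection can be made in deterministic polynomial time. The other is whether the bound $O(\log^{3/2}J)$ on total directional movement can be replaced by a universal constant.
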